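# How many eigendecompositions does a linear relaxation of max cut need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Roux, Carr and Ravi relax the max cut semidefinite program to a linear program whose cuts are eigenvectors of the adjacency matrix, and ask whether it approximates max cut within a factor better than 2. We show that it does not, even on regular simple graphs and with all eigenvectors included. We then allow adaptivity: each round of eigendecompositions may depend on the eigenvalues and on the diagonals of the spectral projections found earlier, provided that vertices with identical data are treated alike. In this model $\Theta(\log n/\log\log n)$ eigendecompositions are necessary and sufficient to beat the factor 2. The gap on weighted graphs is still $2-\varepsilon$ after $(\frac14-\varepsilon)\ln n/\ln\ln n$ rounds, however many matrices are decomposed in each. Conversely, $O_\varepsilon(\log n/\log\log n)$ eigendecompositions in total give $n$ cuts that match the Goemans–Williamson bound within a factor $1+\varepsilon$. This improves on the logarithmic iteration count of matrix multiplicative weights.

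## 1 Introduction

The constraint $X\succeq0$ consists of infinitely many linear inequalities $v^\top Xv\ge0$. Keeping finitely many of them turns a semidefinite program into a linear one. For the maximum cut of a graph $G$ with adjacency matrix $W$ and total edge weight $m$, a set $\mathcal S\subseteq\mathbb R^n$ of such cuts gives the relaxation

$$
z_{\mathcal S}(G)=\frac m2+\frac14\max\Big\{\langle -W,X\rangle:\ X\in\mathbb S^n,\ X_{ii}=1,\ |X_{ij}|\le1,\ v^\top Xv\ge0\ \ \forall v\in\mathcal S\Big\}.\tag{$SP_{\mathcal S}$}
$$

For $\mathcal S=\mathbb R^n$ this is the bound $GW(G)$ of Goemans and Williamson [11], which is at most $1.139$ times the maximum cut value $mc(G)$. If $\mathcal S$ has polynomial size and depends only on $n$, the worst-case ratio tends to the trivial value 2 [4, 5, 13].

De Roux, Carr and Ravi [6] proposed to avoid this barrier by computing $\mathcal S$ from the instance with a constant number of eigendecompositions. They take $\mathcal S$ to be an eigenbasis of $W$ and prove that $(SP_{\mathcal S})$ then certifies the eigenvalue bound for max cut. Their main open question on max cut is whether this program beats the factor 2. They also observe that an eigenbasis of an optimal dual slack matrix $W+\mathrm{Diag}(y^*)$ gives $GW(G)$ exactly, although finding $y^*$ means solving the semidefinite program.

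We determine how many eigendecompositions separate these two choices. Section 2 defines *spectral procedures*, which decompose matrices in adaptive rounds, and a value $z_r(G)$ obtained by imposing every cut available in $r$ rounds.

**Theorem 1.** *Fix $0<\varepsilon<1/4$.*

1. *For all large $n$ there is a weighted graph $G$ on at most $n$ vertices such that $z_r(G)\ge(2-\varepsilon)\,mc(G)$ for all $r\le(\frac14-\varepsilon)\ln n/\ln\ln n$.*
2. *There is a spectral procedure that, on every weighted graph with $n\ge16$ vertices, makes $O(\varepsilon^{-1}\ln n/\ln\ln n+\varepsilon^{-4})$ eigendecompositions in total and returns a set $\mathcal S$ of $n$ cuts with $z_{\mathcal S}(G)\le(1+\varepsilon)\,GW(G)$.*

Thus, up to a factor depending on $\varepsilon$, beating the trivial ratio takes as many eigendecompositions as matching the semidefinite program.

### 1.1 Earlier work on spectral methods for max cut

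Trevisan [19] beats the factor 2 by computing eigenvectors recursively. Arora and Kale [1] approximate $GW(G)$ by matrix multiplicative weights, with $O(\log n)$ matrix exponentials at fixed accuracy. Later methods improve the dependence on the accuracy [12, 15]. We know of no earlier bound that is sublogarithmic in $n$, and of no lower bound for these methods that grows with $n$. Our algorithm combines matrix multiplicative weights with online gradient descent [21]. As in optimistic mirror descent [18], its analysis makes use of a negative divergence term.

The information available to a spectral procedure is an iterated form of the eigenvalues and angles of a graph. Hierarchies of spectral invariants, including stronger ones that use off-diagonal entries, are studied in [2, 10]. Those papers ask which graphs can be distinguished exactly. We need indistinguishable graphs whose maximum cuts differ by a factor close to 2.

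The rate $\log/\log\log$ also governs distributed vertex cover, as a function of the maximum degree [3, 14]. Our use of small vertex classes with geometrically growing multiplicities is inspired by Kuhn, Moscibroda and Wattenhofer [14]. Their argument rests on locality and does not apply here, since an eigendecomposition sees walks of every length.

### 1.2 Overview and outline

(a) In Sect. 2 we define spectral procedures and their relaxations.

(b) In Sect. 3 we answer the question of [6] in the negative.

(c) In Sect. 4 we change a small fraction of the weight of that example so that it survives many rounds. This proves part 1 of Theorem 1. It also shows that no spectral procedure with that many rounds can estimate $mc(G)$ within a factor $2-\varepsilon$, whether or not it uses a linear program.

(d) In Sect. 5 we give the algorithm and prove part 2.

### 1.3 Notation

Graphs have nonnegative weights, no loops and no isolated vertices. We write $\mathbb S^n$ for the real symmetric matrices, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top$. The sum of the absolute values of the entries of $M$ is $\|M\|_1$. The diagonal matrix with the same diagonal as $M$ is $\mathrm{dg}(M)$. A matrix is *stochastic* if it is nonnegative with unit row sums. Recall that $mc(G)=\frac m2+\frac14\max_{x\in\{\pm1\}^n}(-x^\top Wx)$.

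## 2 Spectral procedures and their relaxations

As [6] points out, the access to the instance has to be restricted for the question to make sense. An unrestricted linear programming oracle is too strong for our purpose, because linear programming is P-complete [7].

**Definition 1.** A *spectral procedure* works in rounds. In each round it submits any number of symmetric matrices, each written as a noncommutative polynomial in $W$, $J$ and diagonal matrices. For each one it receives the eigenvalues and the diagonals of the projections onto the eigenspaces. The diagonal matrices it uses must take equal values on any two vertices that have received identical answers so far. Computation between rounds is free.

Without the symmetry condition, a procedure could read $W$ entry by entry in one round.

It is convenient to describe all such procedures at once. Let $\mathcal D_0$ consist of the multiples of $I$. For $r\ge1$, let $\mathcal A_r$ be the algebra generated by $W$, $J$ and $\mathcal D_{r-1}$, and let $\mathcal D_r$ be the algebra generated by $\{\mathrm{dg}(M):M\in\mathcal A_r\}$. Both sequences increase with $r$.

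**Observation 1.** *The matrices submitted in round $r$ lie in $\mathcal A_r$, and the diagonals returned lie in $\mathcal D_r$.*

*Proof.* An algebra of diagonal matrices containing $I$ consists of all diagonal matrices that are constant on the classes of some partition. The spectral projections of a symmetric matrix are polynomials in that matrix. The claim follows by induction. ∎

The algebra $\mathcal A_r$ is closed under all spectral functions of symmetric matrices, such as the exponential and the projection onto the semidefinite cone. Hence $\mathcal A_{O(t)}$ contains the $t$-th iterate of any method that starts from a multiple of $I$ and alternates such functions with coordinatewise updates of diagonal matrices. Matrix multiplicative weights with exact exponentials and the alternating direction method [20] are examples. The model excludes methods that inspect individual off-diagonal entries, decompose larger auxiliary matrices, or choose later queries by breaking ties inside an eigenspace.

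**Definition 2.** A *round-$r$ cut* is a vector $Y^{-1}v$, where $Y,Y'\in\mathcal D_{r-1}$, $Y$ is invertible, and $v$ is any eigenvector of $Y(W+Y')Y$. Let $z_r(G)$ be the value of $(SP_{\mathcal S})$ with all round-$r$ cuts and with the further constraints $\langle M,X\rangle\ge0$ for all positive semidefinite $M\in\mathcal A_r$.

The round-1 cuts are the eigenvectors of $W$. Later cuts come from rescaled dual slack matrices, with any choice of basis in each eigenspace. We have $GW(G)\le z_{r+1}(G)\le z_r(G)$.

## 3 The eigenvectors of the adjacency matrix

The semidefinite program has a large value when eigenvectors with very negative eigenvalue cover the vertices evenly in the $\ell_2$ sense. We show that for the linear program an even cover in the $\ell_1$ sense is enough. The two notions differ on graphs of large girth, because the $\ell_1$ spectrum of a regular tree is larger than its $\ell_2$ spectrum [8]. We use the following form of this classical fact, proved in Appendix A.

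**Observation 2.** *Let $0<\delta<1/4$ and $\lambda=1-\delta$. There are symmetric stochastic matrices $A\succeq-\delta I$ such that all rows of $R=(\lambda I+A)^{-1}$ have the same $\ell_1$ norm $\nu$, and $\nu$ is arbitrarily large.*

**Lemma 1.** *For every $0<\varepsilon<1$ there are an even number $q_0$, a symmetric stochastic $q_0\times q_0$ matrix $H$ with positive rational entries, and $X\in\mathbb S^{q_0}$ such that:*

1. *$x^\top Hx\ge-\varepsilon q_0$ for all $x\in[-1,1]^{q_0}$;*
2. *$X$ has unit diagonal and entries in $[-1,1]$, $X\mathbf 1=0$, and $\langle H,X\rangle\le-(1-\varepsilon)q_0$;*
3. *$v^\top Xv\ge0$ for every eigenvector $v$ of $H$.*

*Proof.* Put $\delta=\varepsilon/6$ and $k=\lceil1/\delta\rceil$. Take $A$, of order $N$, from Observation 2 with $\nu\ge2k/\delta$. Define

$$
F=\begin{pmatrix}A\otimes J_k/k&(I\otimes\mathbf 1_k)/\nu\\ (I\otimes\mathbf 1_k^\top)/\nu&-\lambda I+kR/\nu^2\end{pmatrix},\qquad
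\Psi_0=\begin{pmatrix}-(R\otimes\mathbf 1_k)/\nu\\ I\end{pmatrix}.
$$

Since $I-AR=\lambda R$, we have $F\Psi_0=-\lambda\Psi_0$. Every row of $\Psi_0$ has $\ell_1$ norm 1. The rows of $F$ have $\ell_1$ norm at most $\max(1+1/\nu,\ \lambda+2k/\nu)\le1+\delta$.

We remove the signs by a double cover. Let $E$ be the entrywise absolute value of $F$, plus the nonnegative diagonal matrix that makes all row sums $1+\delta$. Set $q_0=2(k+1)N$ and

$$
H_0=\frac1{2(1+\delta)}\begin{pmatrix}E+F&E-F\\E-F&E+F\end{pmatrix},\qquad H_1=(1-\delta)H_0+\frac{\delta}{q_0}J,\qquad \Psi=\begin{pmatrix}\Psi_0\\-\Psi_0\end{pmatrix}.
$$

The matrix $H_1$ is symmetric and stochastic with positive entries. It satisfies $H_1\Psi=-\mu\Psi$, where $\mu=(1-\delta)^2/(1+\delta)\ge1-3\delta$.

The matrix $H_0$ is the sum of two diagonal blocks $(A\otimes J_k/k)/(1+\delta)\succeq-\delta I$ and a nonnegative matrix of total weight $q_0-2kN/(1+\delta)\le2\delta q_0$. Therefore $x^\top H_1x\ge-3\delta q_0$ on $[-1,1]^{q_0}$.

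Let $\Sigma$ be the entrywise sign of $\Psi$, with $\mathrm{sign}(0)=0$, and put

$$
X_1=\tfrac12(\Sigma\Psi^\top+\Psi\Sigma^\top),\qquad X=(1-\delta)X_1+\delta\,\frac{q_0I-J}{q_0-1}.
$$

The rows of $\Psi$ have unit $\ell_1$ norm, and $\Psi^\top\mathbf 1=\Sigma^\top\mathbf 1=0$. So both matrices have unit diagonal and entries in $[-1,1]$, and both annihilate $\mathbf 1$.

For a spectral projection $\Pi$ of $H_1$, the number $\langle\Pi,X_1\rangle=\mathrm{tr}(\Sigma^\top\Pi\Psi)$ equals $q_0$ if $\Pi$ belongs to the eigenvalue $-\mu$, and equals $0$ otherwise. Hence $\langle H_1,X\rangle\le-(1-5\delta)q_0$. Moreover, the quadratic form $X$ has positive trace on every eigenspace of $H_1$ in $\mathbf 1^\perp$.

A real symmetric matrix is orthogonally similar to one with constant diagonal. Thus $\mathbf 1^\perp$ has an orthonormal basis $v_2,\dots,v_{q_0}$ of eigenvectors of $H_1$ with $v_a^\top Xv_a>0$ for all $a$. Adding $\sum_a\delta_av_av_a^\top$ to $H_1$, with small generic $\delta_a$, makes the spectrum simple and keeps these eigenvectors.

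Simplicity of the spectrum, positivity of the entries and the strict inequalities all persist under small perturbations among symmetric matrices with unit row sums. We may therefore pass to a rational $H$ with these properties and $\|H-H_1\|_1\le\delta q_0$. It satisfies all three claims. ∎

**Theorem 2.** *For every $0<\varepsilon<1$ there is a simple, unweighted, regular graph $G$ such that $mc(G)\le(\frac12+\varepsilon)m$ and $z_{\mathcal S}(G)\ge(1-\frac\varepsilon2)m$, where $\mathcal S$ is the set of all eigenvectors of $W$.*

*Proof.* Take $H$ and $X$ from Lemma 1. Choose $\Delta$ so that every $\Delta H_{ab}$ is an integer and is at least $9/\varepsilon^2$.

By Friedman's theorem [9], for each $d\ge3$ and all large even $s$ there is a simple $d$-regular graph on $s$ vertices whose adjacency matrix has norm at most $3\sqrt d$ on $\mathbf 1^\perp$. Fix one large $s$, and let the block $W_{ab}=W_{ba}$ be such a matrix with $d=\Delta H_{ab}$. This defines a simple $\Delta$-regular graph with $2m=\Delta q_0s$.

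If $x\in\{\pm1\}^{q_0s}$ has block averages $\bar x_a$, then

$$
x^\top Wx\ge\sum_{a,b}\Delta H_{ab}\,s\,(\bar x_a\bar x_b-\varepsilon)\ge-4\varepsilon m .
$$

This gives the bound on $mc(G)$.

Let $Q=I\otimes\mathbf 1_s$, so that $WQ=\Delta QH$. If $v$ is an eigenvector of $W$, then $Q^\top v$ is zero or an eigenvector of $H$. Hence $QXQ^\top$ is feasible for $(SP_{\mathcal S})$. Finally, $\langle W,QXQ^\top\rangle=\Delta s\langle H,X\rangle\le-2(1-\varepsilon)m$. ∎

Since $G$ is regular, the theorem also covers the eigenvectors of the Laplacian and of the normalized Laplacian.

## 4 Hiding a graph for many rounds

A second round could locate the small set of vertices responsible for the eigenvalue $-\mu$. To prevent this, we add $K$ small levels of vertices to a blown-up copy of $H$. Level $j$ carries many further copies of the matrix. Their eigenvectors extend slightly into the later levels, by exactly the amount that makes the diagonals of the spectral projections constant there. Level $j+1$ can then be detected only after level $j$ has been found.

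**Theorem 3.** *Fix $0<\varepsilon<1/10$. For all large $K$ there are weighted graphs $G_-$ and $G_+$ on the same $n=K^{(4+o(1))K}$ vertices, with the same total weight $m$, such that:*

1. *$mc(G_-)\le(\frac12+2\varepsilon)m$ and $mc(G_+)\ge(1-3\varepsilon)m$;*
2. *every spectral procedure receives the same answers on $G_-$ and $G_+$ in its first $K-1$ rounds;*
3. *$z_K(G_-)\ge(1-3\varepsilon)m$.*

### 4.1 The construction

Let $H_-$ and $X$ be given by Lemma 1. Let $H_+$ be the adjacency matrix of a perfect matching on $q_0$ points. Put $q=2q_0$. In this section $H$ denotes $H_-\oplus H_+$, indexed by $\mathbb Z_q$, with its blocks on $S_-=\{0,\dots,q_0-1\}$ and $S_+=S_-+q_0$.

**Parameters.** Let $s=\lceil(K+1)q/\varepsilon\rceil$. Let $P$ be the disjoint union of copies $P_1,\dots,P_K$ of $\mathbb Z_q$ and a set $P_{K+1}$ of size $s+q-1$. Write $P_{>j}$ for the union of the $P_l$ with $l>j$. Put

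$$
\gamma=\Big(\frac{\varepsilon}{3q|P|}\Big)^2,\qquad k_j=L^{K+1-j}\quad(1\le j\le K+1),
$$

where $L$ is the least power of two with $L\ge4/\gamma$.

Let $Z=\mathbb F^2$, where $\mathbb F$ is the field with $L^K$ elements. Choose distinct $\alpha_{j,i}\in\mathbb F$ for $j\le K+1$ and $i\in\mathbb Z_q$. Let $a_{j,i}(z)$ be the image of $z_1+\alpha_{j,i}z_2$ under a map $\mathbb F\to[k_j]$ with fibres of equal size. For uniform $z\in Z$, the variables $a_{j,i}(z)$ are uniform and pairwise independent.

**Vertices.** The vertex set is $V=\mathbb Z_q\times P\times Z$. As $|P|=\Theta(K)$ and $L=\Theta(K^2)$, we have $n=q|P|L^{2K}=K^{(4+o(1))K}$.

For each $h\in\mathbb Z_q$, split each $P_j$ into $q$ *cells* $C_{j,i,h}$, indexed by $i\in\mathbb Z_q$.

- For $j\le K$, let $C_{j,i,h}=\{i\}$.
- For $j=K+1$, one cell is *large*, with $s$ elements, and the others are singletons. In $G_\pm$ the large cell has the unique index $i\in\{0,q_0\}$ with $h+i\in S_\pm$.

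This choice of index is the only difference between the two constructions. A vertex $(h,t,z)$ with $t\in C_{j,i,h}$ has *level* $j$ and *role* $h+i$. Let $B$ be the set of vertices in large cells. Then $|B|=qs|Z|\ge(1-\varepsilon)n$.

**Profiles.** Let $c_{j,i,h}\in\mathbb R^P$ be the uniform probability vector on $C_{j,i,h}$. Define

$$
b_j=\gamma(k_j-1),\qquad e_j=\sum_{l\ge j}k_l-b_j|P_{>j}|,\qquad \Lambda_{j,i,h}=e_j\,c_{j,i,h}+b_j\mathbf 1_{P_{>j}},
$$

and $\Lambda_{K+2,i,h}=0$. For $j\le K$ define $w_{j,i,h}\in\mathbb R^P$ by

$$
c_{j,i,h}+(k_j-1)\,w_{j,i,h}=\Lambda_{j,i,h}-\Lambda_{j+1,i,h}.\tag{1}
$$

Put $w_{K+1,i,h}=c_{K+1,i,h}$. Since $k_{K+1}=e_{K+1}=1$, equation (1) holds for $j=K+1$ as well.

**Observation 3.** *Each $w_{j,i,h}$ is a probability vector. It is supported on $C_{j,i,h}\cup P_{>j}$ and is at most $\gamma$ on $P_{>j}$. For $l\le K$, the values of $c_{j,i,h}$, $w_{j,i,h}$ and $\Lambda_{j,i,h}$ at $i'\in P_l$ depend only on $j$, on $l$ and on whether $i'=i$. These values are the same in both graphs.*

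*Proof.* The last two sentences, and the case $j=K+1$, follow from the definitions. Let $j\le K$. The entries of $\Lambda_{j,i,h}$ sum to $\sum_{l\ge j}k_l$, so those of $w_{j,i,h}$ sum to 1.

Since $\gamma|P|\le1$, we have $1\le e_l\le2k_l$ for all $l$. In particular $w_{j,i,h}\ge0$ on its cell. On $P_{>j}$ the right side of (1) is $b_j-\Lambda_{j+1,i,h}$. This lies in $[0,b_j]$, because $\gamma L\ge4$ gives $0\le\Lambda_{j+1,i,h}\le2k_{j+1}\le b_j$. Elsewhere both $c_{j,i,h}$ and the right side of (1) vanish. ∎

**Weights.** For $a\in[k_j]$, let $u_{j,i,h,a}\in\mathbb R^V$ be supported on the vertices with first coordinate $h$, where it equals

$$
u_{j,i,h,a}(h,t,z)=\frac1{\sqrt{|Z|}}\left[\sqrt{\frac{c_{j,i,h}(t)}{k_j}}+\sqrt{k_j\,w_{j,i,h}(t)}\Big(\mathbb 1[a_{j,i}(z)=a]-\frac1{k_j}\Big)\right].
$$

Let $Y$ be a diagonal matrix whose entries $Y(h,t)$ do not depend on $z$. Cells are disjoint and the $a_{j,i}$ are pairwise independent. Hence $u^\top Yu'=0$ whenever $u$ and $u'$ have different triples $(j,i,h)$. For equal triples,

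$$
u_{j,i,h,a}^\top\,Y\,u_{j,i,h,a'}=\langle w_{j,i,h},Y(h,\cdot)\rangle\Big(\delta_{aa'}-\frac1{k_j}\Big)+\frac{\langle c_{j,i,h},Y(h,\cdot)\rangle}{k_j}.\tag{2}
$$

Taking $Y=I$ shows that all these vectors are orthonormal. Define

$$
W_0=\sum_{j,i,a}\ \sum_{h,h'}H_{h+i,\,h'+i}\;u_{j,i,h,a}\,u_{j,i,h',a}^\top,\qquad W_1=W_0+\frac\varepsilon nJ,\qquad W=W_1-\mathrm{dg}(W_1).
$$

Let $\chi_{j,i,h}$ be the indicator of $\{h\}\times C_{j,i,h}\times Z$. It equals $\sqrt{|Z||C_{j,i,h}|/k_j}\,\sum_au_{j,i,h,a}$. The cells $C_{j,i,h}$ and $C_{j,i,h'}$ have the same size whenever $H_{h+i,h'+i}\ne0$. Therefore

$$
W_0\,\chi_{j,i,h'}=\sum_hH_{h+i,\,h'+i}\;\chi_{j,i,h}.\tag{3}
$$

In particular $W_0\mathbf 1=\mathbf 1$.

Put $p=s|Z|$. Let $W_*$ be the matrix supported on $B\times B$ that consists of two disjoint copies of $H_\pm\otimes J_p/p$. There is one copy on the large cells of each index $i\in\{0,q_0\}$, with blocks indexed by role.

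**Lemma 2.** *For large $K$, the matrix $W$ is the adjacency matrix of a weighted graph with $n\le2m\le(1+\varepsilon)n$ and $\|W-W_*\|_1\le3\varepsilon n$.*

*Proof.* Take vertices $v=(h,t,z)$ and $v'=(h',t',z')$. The pair $(j,i)$ contributes to $|Z|\,W_0(v,v')$ the number $H_{h+i,h'+i}\in[0,1]$ multiplied by

$$
\sqrt{c_{j,i,h}(t)\,c_{j,i,h'}(t')}+\sqrt{w_{j,i,h}(t)\,w_{j,i,h'}(t')}\,\big(k_j\mathbb 1[a_{j,i}(z)=a_{j,i}(z')]-1\big).\tag{4}
$$

For $j=K+1$ the second summand vanishes. These terms contribute $W_*$ plus a nonnegative matrix to $W_0$.

For $j\le K$ the cells are singletons. So (4) is at least $0$, $-\sqrt\gamma$ or $-\gamma$ according as both, one or neither of $t\in C_{j,i,h}$ and $t'\in C_{j,i,h'}$ hold. The middle case occurs for at most two pairs $(j,i)$. These terms therefore contribute at least

$$
-\frac{2\sqrt\gamma+Kq\gamma}{|Z|}\ge-\frac{3\sqrt\gamma}{|Z|}=-\frac\varepsilon n
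$$

to $W_0(v,v')$. Hence $W_1\ge W_*\ge0$ entrywise.

The row sums of $W_1$ are $1+\varepsilon$, so $\|W_1-W_*\|_1=(1+\varepsilon)n-|B|\le2\varepsilon n$. Also $\mathrm{tr}\,W_1\le2q^2L^K+\varepsilon\le\varepsilon n$ for large $K$. Both estimates in the lemma follow. No vertex is isolated, because $W_0$ has operator norm 1 and so $W_1(v,v)<1+\varepsilon$. ∎

### 4.2 One level per round

For $0\le r\le K$, let $\mathcal E_r$ be the algebra of diagonal matrices whose entries depend only on level and role on the levels $1,\dots,r$, and take a single value on all later levels. This algebra is the same for both graphs.

**Lemma 3.** *Let $0\le r\le K-1$, and let $M$ be a product of factors taken from $\{W_0,J\}\cup\mathcal E_r$. Then $\mathrm{dg}(M)\in\mathcal E_{r+1}$, and $\mathrm{dg}(M)$ is the same for $G_-$ and $G_+$.*

*Proof.* Suppose first that $J$ occurs. By (3), the space $\mathcal E_r\mathbf 1$ is invariant under $W_0$, which acts as $H$ on the roles of each level $j\le r$ and fixes the indicator of the later levels. This space is also invariant under $J$ and $\mathcal E_r$, and all these actions agree in the two graphs. The diagonal of $M_1JM_2$ is the entrywise product of $M_1\mathbf 1$ and $M_2^\top\mathbf 1$, so the claim holds.

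Now suppose that $J$ does not occur. We may assume that $W_0$ does. Let $U$ be the matrix with columns $u_{j,i,h,a}$, reindexed by $(j,i,\varrho,a)$ with $\varrho=h+i$. Let $\mathcal B_r$ consist of the block diagonal matrices whose $(j,i)$ block, in the coordinates $(\varrho,a)$, is

$$
N_j\otimes(I-J/k_j)+N_j'\otimes J/k_j .
$$

Here $N_j$ and $N_j'$ are $q\times q$ matrices that do not depend on $i$, and for all $j>r$ they equal one common matrix $N_*$. The set $\mathcal B_r$ is an algebra. We have $W_0=U\mathbf HU^\top$, where $\mathbf H\in\mathcal B_r$ has $N_j=N'_j=H$ throughout.

We claim that for $Y\in\mathcal E_r$, the matrix $U^\top YU$ lies in $\mathcal B_r$ and is the same in both graphs. Let $Y$ have entries $y(l,\varrho)$ on the levels $l\le r$, and $y_*$ on the later levels. By (2), $U^\top YU$ is block diagonal, with blocks of the displayed form in which $N_j$ and $N_j'$ are diagonal. For $j>r$ both equal $y_*I$. For $j\le r$ we get $N_j'(\varrho,\varrho)=y(j,\varrho)$ and

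$$
N_j(\varrho,\varrho)=y_*+\sum_{l\le r}\ \sum_{i'\in P_l}w_{j,i,h}(i')\,\big(y(l,\varrho+i'-i)-y_*\big).
$$

By Observation 3 this depends neither on $i$ nor on the graph. The claim follows.

Consequently $M=YU\mathbf NU^\top Y'$, where $Y,Y'\in\mathcal E_r$ and $\mathbf N\in\mathcal B_r$ are the same in both graphs. It remains to examine the diagonal of $U\mathbf NU^\top$. Write $N[\varrho]$ for $N(\varrho,\varrho)$, and let $v=(h,t,z)$. The terms with $j>r$ telescope by (1), so

$$
|Z|\,(U\mathbf NU^\top)_{vv}=\sum_{j\le r}\sum_i\Big(N_j[h+i]\,(k_j-1)\,w_{j,i,h}(t)+N'_j[h+i]\,c_{j,i,h}(t)\Big)+\sum_iN_*[h+i]\,\Lambda_{r+1,i,h}(t).\tag{5}
$$

Suppose that $v$ has level $l\le r+1\le K$, with $t=i'\in P_l$ and role $\varrho=h+i'$. By Observation 3, the coefficients in (5) depend on $(h,i,i')$ only through whether $i=i'$. Since $h+i=\varrho+(i-i')$, the sum is a function of $l$ and $\varrho$ alone. It is the same function in both graphs.

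Suppose instead that $v$ has level at least $r+2$. For $j\le r$ we then have $c_{j,i,h}(t)=0$ and $(k_j-1)w_{j,i,h}(t)=b_j-b_{j+1}$. Also $\Lambda_{r+1,i,h}(t)=b_{r+1}$. So (5) equals

$$
\sum_{j\le r}(b_j-b_{j+1})\,\mathrm{tr}\,N_j+b_{r+1}\,\mathrm{tr}\,N_*,
$$

which depends neither on $v$ nor on the graph. ∎

### 4.3 The lower bound

*Proof of Theorem 3.* By Lemma 3 with $r=0$, the matrix $\mathrm{dg}(W_1)$ lies in $\mathcal E_1$ and is the same in both graphs. So the two graphs have the same total weight. Also, for $r\ge1$, Lemma 3 applies to polynomials in $W$, $J$ and $\mathcal E_r$. By induction, $\mathcal D_{r-1}\subseteq\mathcal E_r$ for $1\le r\le K$.

*Part 1.* In $G_-$, apply Lemma 1 to the averages of $x\in\{\pm1\}^V$ over the blocks of $W_*$. This gives $x^\top W_*x\ge-\varepsilon|B|$, so $x^\top Wx\ge-4\varepsilon n$ by Lemma 2. In $G_+$ some $x$ has $x^\top W_*x=-|B|$, so $x^\top Wx\le-(1-4\varepsilon)n$. Both claims now follow from $n\le2m\le(1+\varepsilon)n$.

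*Part 2.* Suppose the answers agree before round $r\le K-1$. The procedure then submits the same polynomials on both graphs, with diagonal matrices from $\mathcal E_r$. For each submitted $M$, Lemma 3 shows that $\mathrm{dg}(M^k)$ agrees for all $k$. The traces of these powers determine the eigenvalues. The spectral projections are then the same polynomials in $M$, so their diagonals agree too.

*Part 3.* We work in $G_-$. For $i\in\{0,q_0\}$, form the $n\times q_0$ matrix whose columns are the indicators $\chi_{K+1,i,h}$ of the large cells of index $i$, ordered by role. Let $Q_i$ be this matrix multiplied on the right by $I-J/q_0$. Put

$$
\widetilde X=Q_0XQ_0^\top+Q_{q_0}XQ_{q_0}^\top+\mathrm{Diag}(\mathbf 1_{V\setminus B}).
$$

Since $X\mathbf 1=0$, the first two terms are disjoint copies of $X\otimes J_p$. Thus $\widetilde X$ has unit diagonal and entries in $[-1,1]$. The last term is positive semidefinite, so it suffices to check the remaining constraints on $QXQ^\top$ for $Q\in\{Q_0,Q_{q_0}\}$.

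By (3), $W_0Q=QH_-$. Moreover $JQ=0$, and each $Y\in\mathcal E_K$ multiplies $Q$ by a scalar. Hence every $M\in\mathcal A_K$ satisfies $MQ=Qf(H_-)$ for some polynomial $f$.

Let $M\in\mathcal A_K$ be positive semidefinite. Then $Q^\top MQ=p(I-J/q_0)f(H_-)$ is positive semidefinite and commutes with $H_-$. It is therefore a nonnegative combination of matrices $vv^\top$ with $v$ an eigenvector of $H_-$. Lemma 1 gives $\langle M,QXQ^\top\rangle\ge0$.

Next let $Y^{-1}v$ be a round-$K$ cut, where $v$ is an eigenvector of $M=Y(W+Y')Y$. For this $M$, the polynomial $f$ can be taken affine and nonconstant. From $f(H_-)Q^\top v=Q^\top Mv$ we see that $Q^\top v$ is zero or an eigenvector of $H_-$. The vector $Q^\top Y^{-1}v$ is a multiple of it, so this cut is also satisfied.

Thus $\widetilde X$ is feasible for the program defining $z_K$. By Lemmas 1 and 2,

$$
\langle W,\widetilde X\rangle\le-(1-\varepsilon)|B|+3\varepsilon n\le-(1-5\varepsilon)n\le-2(1-6\varepsilon)m .
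$$

This gives $z_K(G_-)\ge(1-3\varepsilon)m$. ∎

*Proof of Theorem 1, part 1.* Apply Theorem 3 with $\varepsilon/14$, and with the largest $K$ for which the graph has at most $n$ vertices. This $K$ is $(\frac14+o(1))\ln n/\ln\ln n$. ∎

## 5 Finding good cuts with few eigendecompositions

Let $D=\mathrm{Diag}(W\mathbf 1)$, $A=-D^{-1/2}WD^{-1/2}$ and $\pi=W\mathbf 1/(2m)$. By semidefinite duality,

$$
GW(G)=\frac m2(1+\sigma),\qquad \sigma=\min\{\pi^\top y:\ \mathrm{Diag}(y)\succeq A\}.
$$

An optimal $y^*$ lies in $[0,1]^n$. It is nonnegative because $A$ has zero diagonal. For the upper bound, complementary slackness with an optimal $X^*$ gives $D_{ii}y_i^*=-\sum_jW_{ij}X^*_{ij}\le D_{ii}$.

Matrix multiplicative weights ordinarily takes steps of bounded length. Algorithm 1 takes steps of length $\Theta(\log T)$, and responds in two ways to a vertex on which the current density matrix puts too much mass. Moderate excess is corrected by gradient steps, whose cost does not depend on $n$. Large excess is penalized directly in the next iteration. If a large excess appears at a vertex that was not penalized, the density matrix has moved far in relative entropy, and this movement pays for the error.

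**Algorithm 1.** Given $T\ge3000$, set $\kappa=T^{1/4}$, $\theta=\ln\kappa-1$ and $\eta=1/(\kappa\sqrt T)$. Operations on vectors are entrywise.

1. Set $L_0=0$, $\rho_0=I/n$, $f_0=1/(n\pi)$ and $g_1=0$.
2. For $t=1,\dots,T$:
   - set $y_t=g_t+\mathbb 1[f_{t-1}>\kappa]$ and $L_t=L_{t-1}+\theta\,(A-\mathrm{Diag}(y_t))$;
   - decompose $L_t$, let $p_t$ be the diagonal of $\rho_t=e^{L_t}/\mathrm{tr}\,e^{L_t}$, and set $f_t=p_t/\pi$;
   - let $g_{t+1}$ be $g_t+\eta\,(\min(f_t,\kappa^2)-\mathbf 1)$, clipped to $[0,1]$.
3. Return $\mathcal S=\{D^{1/2}v_1,\dots,D^{1/2}v_n\}$, where $v_1,\dots,v_n$ is any orthonormal eigenbasis of $L_T$.

**Theorem 4.** *The output of Algorithm 1 satisfies*

$$
z_{\mathcal S}(G)\le\Big(1+\frac{8\ln n}{T\ln T}+\frac2{T^{1/4}}\Big)\,GW(G).
$$

*Proof.* Let $\Phi_t=\ln\mathrm{tr}\,e^{L_t}$, so that $\Phi_0=\ln n$. The relative entropy of consecutive iterates is

$$
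\Delta_t=\mathrm{tr}\,\rho_t(\ln\rho_t-\ln\rho_{t-1})=\theta\,\langle A-\mathrm{Diag}(y_t),\rho_t\rangle-\Phi_t+\Phi_{t-1}.
$$

Since $\langle A,\rho_t\rangle\le p_t^\top y^*$ and $\sigma=\pi^\top y^*$, we obtain

$$
\frac{\Phi_t-\Phi_{t-1}}\theta+\pi^\top y_t-\sigma\ \le\ (y^*-y_t)^\top(p_t-\pi)-\frac{\Delta_t}\theta.\tag{6}
$$

Write $\langle a,b\rangle_\pi=\sum_i\pi_ia_ib_i$ and $\bar f_t=\min(f_t,\kappa^2)$. Consider the vertex sets $O=\{f_{t-1}>\kappa\}$ and $N=\{f_t>\kappa^2\}\setminus O$. Markov's inequality gives $\pi(O)\le1/\kappa$. Since $y^*-g_t\le\mathbf 1$, we also have $\langle y^*-g_t,f_t-\bar f_t\rangle_\pi\le p_t(O)+p_t(N)$. Therefore

$$
\begin{aligned}
(y^*-y_t)^\top(p_t-\pi)&=\langle y^*-g_t,\bar f_t-\mathbf 1\rangle_\pi+\langle y^*-g_t,f_t-\bar f_t\rangle_\pi-p_t(O)+\pi(O)\\
&\le\langle y^*-g_t,\bar f_t-\mathbf 1\rangle_\pi+p_t(N)+1/\kappa .
\end{aligned}\tag{7}
$$

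The relative entropy of two density matrices is at least that of their diagonals [16]. On $N$ we have $p_t\ge\kappa\,p_{t-1}$. Every summand below is nonnegative, so keeping only those in $N$ gives

$$
\Delta_t\ge\sum_i\Big(p_t(i)\ln\frac{p_t(i)}{p_{t-1}(i)}-p_t(i)+p_{t-1}(i)\Big)\ge(\ln\kappa-1)\,p_t(N)=\theta\,p_t(N).\tag{8}
$$

By (7) and (8), the right side of (6) is at most $\langle y^*-g_t,\bar f_t-\mathbf 1\rangle_\pi+1/\kappa$.

We now sum over $t$. From $0\le\bar f_t\le\kappa^2$ and $\langle\bar f_t,\mathbf 1\rangle_\pi\le1$ we get

$$
\|\bar f_t-\mathbf 1\|_\pi^2\le(\kappa^2-2)\langle\bar f_t,\mathbf 1\rangle_\pi+1\le\kappa^2 .
$$

Clipping does not increase the distance to $y^*$, so

$$
\|g_{t+1}-y^*\|_\pi^2\le\|g_t-y^*\|_\pi^2-2\eta\,\langle y^*-g_t,\bar f_t-\mathbf 1\rangle_\pi+\eta^2\kappa^2 .
$$

Since $\|g_1-y^*\|_\pi\le1$, it follows that

$$
\sum_{t=1}^T\langle y^*-g_t,\bar f_t-\mathbf 1\rangle_\pi\le\frac1{2\eta}+\frac{\eta\kappa^2T}2=\kappa\sqrt T .
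$$

Let $\bar y$ be the average of the $y_t$. Let $\mu$ be the largest eigenvalue of $A-\mathrm{Diag}(\bar y)=L_T/(\theta T)$, so that $\mu\le\Phi_T/(\theta T)$. Averaging (6) and using $\theta\ge\frac18\ln T$ gives

$$
\mu+\pi^\top\bar y\le\sigma+\frac{8\ln n}{T\ln T}+\frac2{T^{1/4}}.\tag{9}
$$

Finally, $\mu I+\mathrm{Diag}(\bar y)-A=\sum_a\beta_av_av_a^\top$ with all $\beta_a\ge0$. Multiplying by $D^{1/2}$ on both sides gives

$$
W+D\,\mathrm{Diag}(\mu\mathbf 1+\bar y)=\sum_a\beta_a\,(D^{1/2}v_a)(D^{1/2}v_a)^\top .
$$

Every $X$ feasible for $(SP_{\mathcal S})$ thus satisfies $\langle-W,X\rangle\le2m(\mu+\pi^\top\bar y)$. The theorem follows from (9) and $GW(G)\ge m/2$. ∎

*Proof of Theorem 1, part 2.* One query, to $WJ+JW$, reveals the degrees. After that, Algorithm 1 submits one matrix per round and treats vertices with equal answers alike. Its output consists of round-$(T+1)$ cuts, with $Y=D^{-1/2}$ and $Y'=D\,\mathrm{Diag}(\bar y)$. Take $T$ to be a sufficiently large constant multiple of $\varepsilon^{-1}\ln n/\ln\ln n+\varepsilon^{-4}$. Then $\ln T\ge\frac12\ln\ln n$, and Theorem 4 gives the claim. ∎

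## 6 Summary and future work

The eigenvector relaxation of [6] has integrality gap 2. Adaptivity repairs it, and for spectral procedures the cost is $\Theta(\log n/\log\log n)$, whether one counts rounds or individual eigendecompositions. By Theorems 3 and 4, the same bound holds for estimating the value of the max cut semidefinite program to a small fixed accuracy.

Three questions remain open. First, our upper bound has a factor $1/\varepsilon$ that the lower bound lacks. Second, the graphs of Theorem 3 are weighted, unlike those of Theorem 2, and we do not know whether unweighted graphs need as many rounds. Third, our proof does not extend to procedures that apply nonlinear functions to off-diagonal entries of spectral projections, as the invariants in [2, 10] do.

## Appendix A. Deferred proof

*Proof of Observation 2.* For every prime $p\equiv1\pmod4$ there are $(p+1)$-regular Cayley graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt p$ [17]. Fix $d=p+1$ with $2\sqrt p/d\le\delta$. Let $A$ be the adjacency matrix of such a graph divided by $d$. Then $A\succeq-\delta I$, so $R$ exists. The graph is vertex-transitive and $R$ commutes with its automorphisms. Hence all rows of $R$ have the same $\ell_1$ norm $\nu$.

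Define $\varphi_0=1$, $\varphi_1=-\lambda$, and $\varphi_{t-1}+(d-1)\varphi_{t+1}=-d\lambda\varphi_t$ for $t\ge1$. The polynomial $(d-1)\zeta^2+d\lambda\zeta+1$ is positive at $\pm1$, and its roots have product $1/(d-1)$. Both roots therefore lie in the open unit disc, and $\varphi_t\to0$.

Suppose the girth exceeds $2\ell+3$, and fix a vertex $o$. Let $x$ equal $\varphi_t$ at distance $t\le\ell$ from $o$, and $0$ elsewhere. Then $y=(\lambda I+A)x$ vanishes except at distances $\ell$ and $\ell+1$, and $\|y\|_\infty\le|\varphi_{\ell-1}|+|\varphi_\ell|$. Hence

$$
1=x(o)=(Ry)(o)\le\nu\,(|\varphi_{\ell-1}|+|\varphi_\ell|),
$$

so $\nu$ tends to infinity with the girth. ∎
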